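\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\sd}{\partial}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumii}{\textup{(\alph{enumii})}}

\title{Error bounds without sum rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Cuong and Kruger on primal and dual error bound conditions in metric, Banach and Asplund spaces, and of its two nonlinear versions. A single iteration serves all the sufficient conditions. The Asplund case, which previously relied on separable reduction, smooth renorming and the fuzzy sum rule, is obtained directly from the definition of an Asplund space by differentiating a minimal convex majorant. Only Zorn's lemma and the Hahn--Banach theorem are used without proof.
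\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B20; 90C30

\section{Introduction}

An error bound estimates the distance to the solution set of an inequality by the amount by which the inequality is violated. For lower semicontinuous functions, such estimates are usually obtained from lower bounds on slopes or on the norms of subgradients; see, e.g., \cite{Iof00,AzeCor04,AzeCor17,KLYZ,CK}.

Let $X$ be a metric space and $f:X\to\R_\infty:=\R\cup\{+\infty\}$. We write
\[
S:=[f\le0]:=\{x\in X\mid f(x)\le0\},
\]
and use brackets in the same way for other inequalities. The open ball about $\bx$ of radius $\de$ is $B_\de(\bx)$, with $B_{+\infty}(\bx):=X$. The distance to the empty set is $+\infty$.

\begin{definition}\label{D1}
Suppose $\tau>0$, $\de,\mu\in{]0,+\infty]}$, $\bx\in X$, and either $\bx\in S$ or $\de=+\infty$. We say that $f$ admits a \emph{$\tau$-error bound at $\bx$ with $\de$ and $\mu$} if every $x\in B_\de(\bx)\cap[0<f<\mu]$ satisfies
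\begin{equation}\label{EB}
\tau d(x,S)\le f(x).
\end{equation}
Given $\varphi:\R_+\to\R_+$, a \emph{$\varphi$-error bound} is defined by using $d(x,S)\le\varphi(f(x))$ in place of \eqref{EB}.
\end{definition}

The main theorem of Cuong and Kruger \cite[Theorem~3.2]{CK} contains two necessary and four sufficient conditions for \eqref{EB}. The sufficient ones involve the nonlocal and local slopes in complete metric spaces, Clarke subdifferentials in Banach spaces, and Fr\'echet subdifferentials in Asplund spaces. The other two theorems of that paper are consequences of it.

The proof in \cite{CK} quotes the Ekeland variational principle \cite{Eke74}, Rockafellar's sum rule \cite{Roc79} and Fabian's fuzzy sum rule \cite{Fab89}. Most of the difficulty lies in the last of these. Its proof consists of the following steps; cf.\ \cite{Fab89} and \cite[Chapter~2]{Mor06}.
\begin{enumerate}
\item Separable subspaces of an Asplund space have separable duals.
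\item A space with separable dual has an equivalent Fr\'echet smooth norm.
\item With such a norm, the Borwein--Preiss principle \cite{BorPre87} provides smooth perturbations.
\item Decoupling the variables then gives the fuzzy sum rule in separable subspaces.
\item A separable reduction for Fr\'echet subgradients transfers the rule to the whole space.
\end{enumerate}
A recent account of steps (ii) and (iii) is given in \cite[Section~2]{FKL}. The simplest treatment of step (v) known to us is that of C\'uth and Fabian \cite{CutFab16}, which rests on a structure theorem for rich families of separable subspaces of $X\times X^*$.

The proof below dispenses with steps (i), (ii), (iv) and (v), and with both sum rules. One iteration takes the place of the two variational principles. The new ingredient is Lemma~\ref{L1}, whose idea is as follows. Take a \emph{minimal} convex function $g$ above $-f$ and a point at which $g$ is differentiable. Pull the graph of $g$ down slightly at this point and convexify. By minimality, the new function falls below $-f$ at some point $y$. One convexity inequality then shows both that $g$ almost touches $-f$ at $y$ and that $g$ is almost differentiable at $y$. Iterating makes both properties exact.

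The simplification thus concerns mainly the Asplund case. The other three sufficient conditions are read off from the same construction. We obtain all three theorems of \cite{CK} and its pointwise Proposition~3.1 in full, with the slope conditions imposed on a slightly smaller set of points.

Section~\ref{S2} contains the definitions and an elementary estimate for Clarke subdifferentials. The main construction is in Section~\ref{S3}, and the main theorem is proved in Section~\ref{S4}. The nonlinear versions are deduced in Sections~\ref{S5} and~\ref{S6}.

\section{Preliminaries}\label{S2}

We keep the notation of \cite{CK}. In particular, $f_+:=\max\{f,0\}$, and the \emph{slope} and \emph{nonlocal slope} of $f$ at $u\in\dom f$ are
\[
|\nabla f|(u):=\limsup_{v\to u,\,v\ne u}\frac{[f(u)-f(v)]_+}{d(u,v)},\qquad
|\nabla f|^\diamond(u):=\sup_{v\ne u}\frac{[f(u)-f_+(v)]_+}{d(u,v)}.
\]
In a normed space, the \emph{Fr\'echet subdifferential} $\sd^Ff(u)$ consists of all $x^*\in X^*$ such that $f(u+h)\ge f(u)+\langle x^*,h\rangle+o(\|h\|)$. The \emph{Clarke subdifferential} $\sd^Cf(u)$ consists of all $x^*\in X^*$ such that $x^*\le f^\circ(u;\cdot)$, where
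\[
f^\circ(u;z):=\lim_{\eps\downarrow0}\ \limsup_{\substack{(v,b)\to(u,f(u))\\ f(v)\le b,\ t\downarrow0}}\ \inf_{\|z'-z\|<\eps}\frac{f(v+tz')-b}{t}.
\]
Put $|\sd^Ff|(u):=d(0,\sd^Ff(u))$ and $|\sd^Cf|(u):=d(0,\sd^Cf(u))$. For convex $f$, put $|\sd f|(u):=d(0,\sd f(u))$, where $\sd f$ is the subdifferential of convex analysis. All these quantities equal $+\infty$ outside $\dom f$.

As in \cite{CK}, a Banach space is called \emph{Asplund} when continuous convex functions on its open convex subsets are densely Fr\'echet differentiable. We use no other description of these spaces.

The collection $|\mathfrak Df|^\circ$ consists of $|\nabla f|$, together with $|\sd^Cf|$ if $X$ is Banach and $|\sd^Ff|$ if $X$ is Asplund. Adding $|\nabla f|^\diamond$ gives the collection $|\mathfrak Df|$.

The next estimate appears in \cite[Lemma~2.2(iv)]{CK} as a consequence of a sum rule. The classical argument for the convexity of the Clarke tangent cone (cf.\ \cite{Cla83}) gives it directly.

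\begin{lemma}\label{L0}
Suppose $X$ is a normed space, $f:X\to\R_\infty$, and $u\in\dom f$. Then $|\sd^Cf|(u)\le|\nabla f|(u)$.
\end{lemma}

\begin{proof}
Let $L:=|\nabla f|(u)<+\infty$ and $T:=\epi f^\circ(u;\cdot)$. The inclusion $(z,c)\in T$ means the following: given $\eps>0$, for all $(v,b)\in\epi f$ near $(u,f(u))$ and all small $t>0$, there is a $z'\in B_\eps(z)$ with $(v,b)+t(z',c+\eps)\in\epi f$. Thus $T$ is a cone containing $0$, and making two such steps in succession shows that $T+T\subset T$. Taking $(v,b):=(u,f(u))$ and letting $t\downarrow0$ and then $\eps\downarrow0$ gives $c\ge-L\|z\|$ on $T$. Hence
\[
q(w):=\inf\{c+L\|w-z\|\mid(z,c)\in T\}
\]
is sublinear, and $|q|\le L\|\cdot\|$. By the Hahn--Banach theorem, there is a linear $x^*\le q$. Then $\|x^*\|\le L$ and $\langle x^*,z\rangle\le c$ on $T$, so $x^*\in\sd^Cf(u)$.
\end{proof}

\section{Minimal convex majorants}\label{S3}

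For a convex function $g:X\to\R$ on a normed space, write
\[
\Delta g(y,h):=\tfrac12\big(g(y+h)+g(y-h)\big)-g(y)\ge0.
\]
The Asplund property is used only in the next lemma.

\begin{lemma}\label{L1}
Suppose $X$ is an Asplund space, $f:X\to\R_\infty$, $p:X\to\R$ is convex and $k$-Lipschitz, $\inf(f+p)=0$, and $\eta>0$. There exist a convex $k$-Lipschitz function $g$, a point $y\in X$ and a number $r\in{]0,1/2]}$ such that
\begin{gather}
p-\eta\le g\le p,\qquad f+g\ge0,\qquad (f+g)(y)<\eta r,\label{A}\\
\Delta g(y,h)<\eta r\quad\text{whenever }\|h\|\le r.\label{B}
\end{gather}
\end{lemma}

\begin{proof}
Consider the family of convex functions $g$ with $p-\eta\le g\le p$ and $f+g\ge0$. It contains $p$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma, it has a minimal element $g$. This function is $k$-Lipschitz, since for all $z,h\in X$ and $n\ge1$,
\[
g(z+h)-g(z)\le\frac{g(z+nh)-g(z)}{n}\le k\|h\|+\frac{\eta}{n}.
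\]
The open set $[g>p-\eta]$ is nonempty because $\inf(f+p-\eta)<0$. It therefore contains a point $a$ at which $g$ is Fr\'echet differentiable. Choose $t\in{]0,1/2]}$ so small that, with $\theta:=\eta t/2$,
\[
g(a)-\theta\ge p(a)-\eta,\qquad\text{and}\qquad \Delta g(a,h)\le\theta\quad\text{whenever }\|h\|\le t.
\]
The convex hull of $\epi g$ and the point $(a,g(a)-\theta)$ lies in $\epi(p-\eta)$. Its lower boundary
\[
\tilde g(y):=\inf\{s(g(a)-\theta)+(1-s)g(z)\mid s\in[0,1],\ z\in X,\ y=sa+(1-s)z\}
\]
is thus a convex function with $p-\eta\le\tilde g\le g$ and $\tilde g(a)<g(a)$. By minimality, $f+\tilde g$ takes a negative value. In other words, for some $y=sa+(1-s)z$,
\[
f(y)+sg(a)+(1-s)g(z)<s\theta.
\]
Here $s>0$, as $f+g\ge0$. By convexity, $g(y\pm sh)\le sg(a\pm h)+(1-s)g(z)$. Averaging over the two signs, we obtain, for $\|h\|\le t$,
\[
(f+g)(y)+\Delta g(y,sh)\le f(y)+s(g(a)+\theta)+(1-s)g(z)<2s\theta=\eta st.
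\]
Both terms on the left are nonnegative, so \eqref{A} and \eqref{B} hold with $r:=st$.
\end{proof}

We now iterate, adding a small multiple of $d(\cdot,y)$ after each step to keep the next point close to $y$.

\begin{lemma}\label{L2}
Suppose $X$ is a complete metric space, $f:X\to\R_\infty$ is lower semicontinuous, $p:X\to\R$ is $k$-Lipschitz, $\inf(f+p)$ is finite, and $\eps>0$.
\begin{enumerate}
\item There exist a $(k+\eps)$-Lipschitz function $g:X\to\R$ and a minimizer $u$ of $f+g$ such that $(f+p)(u)<\inf(f+p)+\eps$.
\item If $X$ is Asplund and $p$ is convex, they can be chosen so that $g$ is Fr\'echet differentiable at $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\inf(f+p)=0$ and $\eps\le1$. Put $p_1:=p$ and $\eps_1:=\eps/8$. Given $\eps_n$ and $p_n$ with $\inf(f+p_n)=0$, choose $g_n,y_n,r_n$ satisfying \eqref{A} for the function $p_n$ and $\eta:=\eps_n^2$. For (i), simply take $g_n:=p_n$, $r_n:=1/2$ and an approximate minimizer $y_n$ of $f+p_n$. For (ii), use Lemma~\ref{L1}, so that \eqref{B} holds as well. Set
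\[
\eps_{n+1}:=\eps_nr_n,\qquad \ga_n:=\eps_n^2r_n=\eps_n\eps_{n+1},\qquad p_{n+1}:=g_n+\eps_nd(\cdot,y_n)-c_n,
\]
where the constant $c_n$ makes $\inf(f+p_{n+1})=0$. By \eqref{A}, $0\le c_n\le\ga_n$. Since $\eps_{n+1}\le\eps_n/2$, all $g_n$ are Lipschitz with constant $L:=k+\eps$, and $\ga_{n+1}\le\eps_{n+1}^2\le\ga_n$. In particular, $p_{n+1}-\ga_n\le g_{n+1}\le p_{n+1}$, and so
\begin{equation}\label{C}
-2\ga_n\le g_{n+1}-g_n-\eps_nd(\cdot,y_n)\le0.
\end{equation}

(i) Evaluating \eqref{C} at $y_{n+1}$ and using $-g_n\le f$, we get
\[
\eps_nd(y_{n+1},y_n)\le(f+g_{n+1})(y_{n+1})+2\ga_n\le3\ga_n.
\]
Thus $d(y_{n+1},y_n)\le3\eps_{n+1}$, and $y_n$ converges to a point $u$ with $d(u,y_n)\le6\eps_{n+1}$. Now \eqref{C} gives $|g_{n+1}-g_n|\le\eps_n(d(\cdot,u)+6\eps_{n+1})$. Hence $g_n$ converges pointwise to an $L$-Lipschitz function $g$, and
\begin{equation}\label{D}
|g-g_n|\le2\eps_n\big(d(\cdot,u)+6\eps_{n+1}\big).
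\end{equation}
We have $f+g\ge0$, $g_n(y_n)\to g(u)$ and $(f+g_n)(y_n)\to0$. By lower semicontinuity, $(f+g)(u)=0$, so $u$ minimizes $f+g$. Finally, \eqref{A} and \eqref{D} with $n=1$ give $(f+p)(u)\le\eps_1^2+12\eps_1\eps_2<\eps$.

(ii) In this case $g$ is convex. For $\|h\|\le r_n$, \eqref{D} and the bound on $d(u,y_n)$ give
\[
|g(u+h)-g_n(y_n+h)|\le(4+6L)\eps_nr_n.
\]
Together with \eqref{B}, this yields $\Delta g(u,h)\le C\eps_nr_n$, where $C:=9+12L$. By the Hahn--Banach theorem, there is an $x^*\in\sd g(u)$. The remainder $\omega(h):=g(u+h)-g(u)-\langle x^*,h\rangle$ is convex and nonnegative, vanishes at $0$, and satisfies
\[
\omega(h)\le\omega(h)+\omega(-h)=2\Delta g(u,h).
\]
Thus $\omega(h)\le2C\eps_n\|h\|$ for $\|h\|=r_n$, and by convexity also for $\|h\|\le r_n$. As $\eps_n\to0$, $x^*$ is the Fr\'echet derivative of $g$ at $u$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Adding a series of penalties centred at approximate minimizers is the method of Borwein and Preiss \cite{BorPre87}; see \cite{LiShi00} for metric spaces. Part (i) of Lemma~\ref{L2} is a form of Ekeland's principle \cite{Eke74}. Testing differentiability by $\Delta g$ is also standard; cf.\ \cite{Phe93}.
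\item Variational principles in Asplund spaces related to part (ii) can be found in \cite{FabMor98} and \cite[Section~2.3]{Mor06}. They are derived there from the theory described in the Introduction. What appears to be new is Lemma~\ref{L1} and the direct proof that it permits.
\item The use of minimality resembles the proof of the Hahn--Banach theorem by minimal sublinear functionals; cf.\ \cite{Sim08}. Transferring differentiability from a convex function through an extremality condition has a precedent in Fitzpatrick's work on Lipschitz functions \cite{Fit84}.
\end{enumerate}
\end{remark}

\section{Linear error bound conditions}\label{S4}

As in \cite{Iof00,CK}, we first consider \eqref{EB} at a single point. The next statement contains \cite[Proposition~3.1]{CK}, with part (i) in contrapositive form.

\begin{proposition}\label{P}
Suppose $X$ is a metric space, $f:X\to\R_\infty$, $f(x)>0$, and $\tau>0$.
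\begin{enumerate}
\item Let $X$ be complete, $f$ be lower semicontinuous, $\al\in{]0,1]}$, $\mu>f(x)$, and $|\breve\nabla f|\in|\mathfrak Df|$. If \eqref{EB} fails, there is a $u\in X$ such that $\al|\breve\nabla f|(u)<\tau$ and
\begin{equation}\label{E}
0<f(u)<\mu,\qquad d(u,x)<\al d(x,S),\qquad f(u)<\tau\min\{d(u,S),d(x,S)\}.
\end{equation}
For the three slopes other than $|\sd^Ff|$, one can also ensure that $f(u)\le f(x)$.
\item Inequality \eqref{EB} implies $|\nabla f|^\diamond(x)\ge\tau$.
\item If $X$ is normed and $f$ is convex, \eqref{EB} implies $|\sd f|(x)\ge\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $\tau'\in{]0,\tau[}$ with $f(x)<\tau'd(x,S)$. Put $k:=\tau'/\al$, $p:=kd(\cdot,x)$ and $m:=\inf(f_++p)\in[0,f(x)]$. Take $\eps>0$ so small that $\al(k+\eps)<\tau$ and $m+\eps<\min\{\mu,\tau'd(x,S)\}$. Lemma~\ref{L2}, applied to $f_+$, gives $u$ and $g$ such that
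\begin{gather}
f_+(u)+kd(u,x)<m+\eps<\min\{\mu,\tau'd(x,S)\},\label{F}\\
f_+(u)-f_+(v)\le g(v)-g(u)\le(k+\eps)d(u,v)\quad\text{for all }v\in X.\label{G}
\end{gather}
By \eqref{F}, $d(u,x)<\al d(x,S)$. Hence $u\notin S$ and $0<f(u)<\mu$. Since $k\ge\tau'$,
\[
f(u)<\tau'\big(d(x,S)-d(u,x)\big)\le\tau\min\{d(u,S),d(x,S)\}.
\]
This proves \eqref{E}.

By lower semicontinuity, $f=f_+$ near $u$. So \eqref{G} shows that $|\nabla f|^\diamond(u)$ and $|\nabla f|(u)$ are at most $k+\eps$. In a Banach space, the same is true of $|\sd^Cf|(u)$ by Lemma~\ref{L0}. In an Asplund space, we take $g$ differentiable at $u$. Then \eqref{G} gives $-g'(u)\in\sd^Ff(u)$, and $|\sd^Ff|(u)\le k+\eps$. In all four cases, $\al|\breve\nabla f|(u)<\tau$.

For the last claim, if $m<f(x)$, choose $\eps\le f(x)-m$ above. If $m=f(x)$, then $u:=x$ and $g:=p$ satisfy \eqref{F} and \eqref{G}, which is all that the first three cases require.

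(ii), (iii) We may assume that $f(x)<+\infty$; then $S\ne\emptyset$ by \eqref{EB}. In (ii), let $\lambda:=|\nabla f|^\diamond(x)$, which we may assume finite. In (iii), let $\lambda$ be the norm of any element of $\sd f(x)$. By the respective definitions, $f(x)\le\lambda d(x,v)$ for all $v\in S$. Hence $f(x)\le\lambda d(x,S)\le\lambda f(x)/\tau$, and $\lambda\ge\tau$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{T1}
Suppose $X$ is a metric space, $f:X\to\R_\infty$, $\bx\in X$, $\tau>0$, and $\de,\mu\in{]0,+\infty]}$. Put $U:=B_\de(\bx)\cap[0<f<\mu]$.
\begin{enumerate}
\item Let $X$ be complete, $f$ be lower semicontinuous, $\al\in{]0,1]}$, $|\breve\nabla f|\in|\mathfrak Df|$, and either $\bx\in S$ or $\de=+\infty$. Assume that $\al|\breve\nabla f|(u)\ge\tau$ at every $u\in U$ with
\begin{equation}\label{H}
f(u)<\tau d(u,S).
\end{equation}
Then $f$ admits a $\tau$-error bound at $\bx$ with $\de/(1+\al)$ and $\mu$.
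\item A $\tau$-error bound at $\bx$ with $\de$ and $\mu$ implies $|\nabla f|^\diamond\ge\tau$ on $U$.
\item If $X$ is normed and $f$ is convex, it also implies $|\sd f|\ge\tau$ on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose \eqref{EB} fails at some $x\in B_{\de/(1+\al)}(\bx)\cap[0<f<\mu]$, and take $u$ from Proposition~\ref{P}(i). If $\de<+\infty$, then $\bx\in S$, and \eqref{E} gives $d(u,\bx)\le(1+\al)d(x,\bx)<\de$. So in either case $u\in U$. This point satisfies \eqref{H} and $\al|\breve\nabla f|(u)<\tau$, contrary to the assumption in (i). Parts (ii) and (iii) are Proposition~\ref{P}(ii) and (iii) at each point of $U$.
\end{proof}

\begin{remark}
In \cite[Theorem~3.2]{CK}, the slope inequality is assumed at all $u\in U$ with $\max\{\al,1-\al\}f(u)<\tau d(u,S)$. These include the points satisfying \eqref{H}, so Theorem~\ref{T1} contains that theorem. The factor disappears because \eqref{F} controls $f(u)$ and $d(u,x)$ in one inequality.
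\end{remark}

\section{Nonlinear error bound conditions}\label{S5}

Let $\mathcal C^1$ be the family of increasing bijections $\varphi:\R_+\to\R_+$ with a continuous positive derivative on $]0,+\infty[$. We extend them by $\varphi(t):=0$ for $t<0$ and $\varphi(+\infty):=+\infty$. The next theorem contains \cite[Theorem~4.1]{CK}. As there, it is deduced by the change of function of Az\'e and Corvellec \cite{AzeCor17}.

\begin{theorem}\label{T2}
Suppose $X$, $f$, $\bx$, $\de$, $\mu$ and $U$ are as in Theorem~\ref{T1}, and $\varphi\in\mathcal C^1$.
\begin{enumerate}
\item Let $X$ be complete, $f$ be lower semicontinuous, $\al\in{]0,1]}$, and either $\bx\in S$ or $\de=+\infty$. Put $V:=\{u\in U\mid\varphi(f(u))<d(u,S)\}$. Each of the following conditions implies a $\varphi$-error bound at $\bx$ with $\de/(1+\al)$ and $\mu$:
\begin{enumerate}
\item $\al|\nabla(\varphi\circ f)|^\diamond(u)\ge1$ for all $u\in V$;
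\item $|\breve\nabla f|\in|\mathfrak Df|^\circ$ and $\al\varphi'(f(u))|\breve\nabla f|(u)\ge1$ for all $u\in V$.
\end{enumerate}
For concave $\varphi$, the choice $|\breve\nabla f|=|\nabla f|^\diamond$ is also allowed in \textup{(b)}.
\item A $\varphi$-error bound at $\bx$ with $\de$ and $\mu$ implies $|\nabla(\varphi\circ f)|^\diamond\ge1$ on $U$.
\item If $X$ is normed and $f$ is convex, it also implies $\frac{\varphi(f(u))}{f(u)}|\sd f|(u)\ge1$ for all $u\in U$. For convex $\varphi$, the fraction can be replaced by $\varphi'(f(u))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i)(a) and (ii) are Theorem~\ref{T1} for $f_\varphi:=\varphi\circ f$, with $1$ and $\varphi(\mu)$ in place of $\tau$ and $\mu$. Part (i)(b) follows from the same theorem and Lemma~\ref{L0} once we check that, for $u\in U$ and $\lambda:=\varphi'(f(u))$,
\begin{equation}\label{I}
\lambda|\nabla f|(u)\le|\nabla f_\varphi|(u),\qquad \lambda|\sd^Ff|(u)\le|\sd^Ff_\varphi|(u),
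\end{equation}
the latter in a normed space. Near $u$ we have $f=\varphi^{-1}\circ f_\varphi$. Hence any local estimate $f_\varphi(v)\ge f_\varphi(u)+w(v)$ with $w(v)=O(d(v,u))$ implies
\[
f(v)\ge f(u)+w(v)/\lambda+o(d(v,u)).
\]
Taking $w(v):=-Ld(v,u)$ with any $L>|\nabla f_\varphi|(u)$ gives the first inequality in \eqref{I}. Taking $w(v):=\langle x^*,v-u\rangle-\eps\|v-u\|$ with any $x^*\in\sd^Ff_\varphi(u)$ and $\eps>0$ gives the second. If $\varphi$ is concave, then $\lambda(f(u)-f_+(v))\le f_\varphi(u)-f_\varphi(v)$ for all $v$, so (b) with the nonlocal slope implies (a).

For (iii), apply Proposition~\ref{P}(iii) at $u$ with $\tau:=f(u)/\varphi(f(u))$, and note that $\varphi(t)/t\le\varphi'(t)$ for convex $\varphi$.
\end{proof}

\section{Alternative nonlinear error bound conditions}\label{S6}

The coefficients in Theorem~\ref{T2} can also be expressed through $\rho(u):=d(u,S)$. With $\beta:=\max\{\al,1-\al\}$, the next statement contains \cite[Theorem~5.1]{CK}, and the deduction is the one given there. If $S=\emptyset$, we read $\varphi'(\varphi^{-1}(+\infty))$ in part (i) as $\inf\varphi'$.

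\begin{theorem}\label{T3}
Suppose $X$, $f$, $\bx$, $\de$, $\mu$, $U$ and $\varphi$ are as in Theorem~\ref{T2}.
\begin{enumerate}
\item Let $X$ be complete, $f$ be lower semicontinuous, $\varphi$ be concave, $\al,\beta\in{]0,1]}$, $|\breve\nabla f|\in|\mathfrak Df|$, and either $\bx\in S$ or $\de=+\infty$. Assume that
\[
\al\varphi'\big(\varphi^{-1}(\rho(u)/\beta)\big)|\breve\nabla f|(u)\ge1
\]
at every $u\in U$ with $\varphi(f(u))<\rho(u)$. Then $f$ admits a $\varphi$-error bound at $\bx$ with $\de/(1+\al)$ and $\mu$.
\item Let $X$ be normed and $f$ be convex. A $\varphi$-error bound at $\bx$ with $\de$ and $\mu$ implies $\frac{\rho(u)}{\varphi^{-1}(\rho(u))}|\sd f|(u)\ge1$ for all $u\in U$ with $\rho(u)>0$, while $|\sd f|=+\infty$ at any other point of $U$. For convex $\varphi$, the fraction can be replaced by $\varphi'(\varphi^{-1}(\rho(u)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
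(i) At the points in question, $f(u)<\varphi^{-1}(\rho(u)/\beta)$. Since $\varphi'$ is nonincreasing, condition (b) of Theorem~\ref{T2}(i) holds.

(ii) We have $\varphi^{-1}(\rho(u))\le f(u)$ on $U$. So Proposition~\ref{P}(iii) applies at $u$ with $\tau:=\varphi^{-1}(\rho(u))/\rho(u)$ if $\rho(u)>0$, and with every $\tau>0$ if $\rho(u)=0$. For the last claim, use $\varphi(t)/t\le\varphi'(t)$ with $t:=\varphi^{-1}(\rho(u))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Iof00}
Ioffe AD. Metric regularity and subdifferential calculus. Russian Math Surveys. 2000;55:501--558.

\bibitem{AzeCor04}
Az\'e D, Corvellec JN. Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim Calc Var. 2004;10:409--425.

\bibitem{AzeCor17}
Az\'e D, Corvellec JN. Nonlinear error bounds via a change of function. J Optim Theory Appl. 2017;172:9--32.

\bibitem{KLYZ}
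Kruger AY, L\'opez MA, Yang X, Zhu J. H\"older error bounds and H\"older calmness with applications to convex semi-infinite optimization. Set-Valued Var Anal. 2019;27:995--1023.

\bibitem{CK}
Cuong ND, Kruger AY. Error bounds revisited. arXiv:2012.03941; 2020.

\bibitem{Eke74}
Ekeland I. On the variational principle. J Math Anal Appl. 1974;47:324--353.

\bibitem{Roc79}
Rockafellar RT. Directionally Lipschitzian functions and subdifferential calculus. Proc London Math Soc (3). 1979;39:331--355.

\bibitem{Fab89}
Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ Carolin Math Phys. 1989;30(2):51--56.

\bibitem{Mor06}
Mordukhovich BS. Variational analysis and generalized differentiation. I: Basic theory. Berlin: Springer; 2006.

\bibitem{BorPre87}
Borwein JM, Preiss D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans Amer Math Soc. 1987;303:517--527.

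\bibitem{FKL}
Fabian M, K\k{a}kol J, Leiderman A. A survey on the Asplund property for spaces $C(X)$ of continuous functions. arXiv:2609.23167; 2026.

\bibitem{CutFab16}
C\'uth M, Fabian M. Asplund spaces characterized by rich families and separable reduction of Fr\'echet subdifferentiability. J Funct Anal. 2016;270:1361--1378.

\bibitem{Cla83}
Clarke FH. Optimization and nonsmooth analysis. New York: Wiley; 1983.

\bibitem{LiShi00}
Li Y, Shi S. A generalization of Ekeland's $\epsilon$-variational principle and its Borwein--Preiss smooth variant. J Math Anal Appl. 2000;246:308--319.

\bibitem{Phe93}
Phelps RR. Convex functions, monotone operators and differentiability. 2nd ed. Berlin: Springer; 1993.

\bibitem{FabMor98}
Fabian M, Mordukhovich BS. Nonsmooth characterizations of Asplund spaces and smooth variational principles. Set-Valued Anal. 1998;6:381--406.

\bibitem{Sim08}
Simons S. From Hahn--Banach to monotonicity. 2nd ed. New York: Springer; 2008.

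\bibitem{Fit84}
Fitzpatrick S. Differentiation of real-valued functions and continuity of metric projections. Proc Amer Math Soc. 1984;91:544--548.

\end{thebibliography}
\end{document}
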